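\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\z}{\bm z}
\newcommand{\e}{\bm e}
\newcommand{\ba}{\bm a}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\by}{\bm y}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\artanh}{artanh}

\title[Complex Step Sizes and Directional Bias]{Complex Step Sizes and the Almost Sure Directional Bias of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a consistent linear system, the \emph{mean} error of stochastic gradient descent (SGD) and of the randomized Kaczmarz method turns towards the smallest singular vector. We ask whether the error itself does. It need not: at every step size in $(1,2)$ there are arbitrarily ill-conditioned $2\times2$ systems on which the method converges almost surely at a rate bounded below, while the error keeps a fixed share of its energy along the largest singular vector. We prove that for every system such resonant step sizes are rare. For any matrix and any row order chosen in advance, the step sizes at which the method is $L$ times faster than Young's over-relaxation formula predicts form a set of measure $O(e^{-2L})$. This follows from a sharp inequality for which orthogonal rows are extremal. Under independent sampling, and on average over the step size $\eta$, the almost sure rate is $(1+O(\eta))\eta\lambda_{\min}$ and the Rayleigh quotient of the error is $(1+O(\eta))\lambda_{\min}$. The constants do not depend on the dimension, the condition number or a spectral gap. The proofs let the step size be complex and apply the Blaschke factorization to the error.
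\end{abstract}

\maketitle

\section{Introduction}

An iterative method is said to have a directional bias when its error approaches zero along preferred directions. For least squares, the direction of the error determines both how fast the method converges and how large the error can be when the residual is small. Steinerberger \cite{St} showed that the expected error of the randomized Kaczmarz method (RK) of Strohmer and Vershynin \cite{SV} decays most slowly along the smallest right singular vector. Alpay and Battaglia \cite{AB} carried this identity over to SGD with complex parameters, with kernel regression as the application.

An identity for the expected error does not describe a run of the algorithm. The error is a long product of random matrices applied to a vector, and the mean of such a product can be carried by exponentially rare samples. To show that the error really lies near the small singular vectors, one must show that a typical run is \emph{not much faster} than the mean predicts. This is a lower bound on a Lyapunov exponent, and it has to be accurate on the scale of the smallest eigenvalue of the Hessian.

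We prove such a bound for every matrix. It necessarily excludes some step sizes, since we also find resonant step sizes at which the bias fails badly. The set of resonances, however, obeys a universal and sharp estimate. The reason is that a matrix coefficient of the error, viewed as a function of the step size $\eta$, is a polynomial bounded by one on the complex disk $|1-\eta|\le1$. Its derivative at the boundary point $\eta=0$ involves only the sum of the Hessians, and that derivative limits how many zeros the polynomial can have. Since the sum ignores the order of the samples, the bound also applies to cyclic and shuffled orders and to successive over-relaxation (SOR).

\section{Notation}

The inner product on $\C^n$ is linear in its first argument. The rows of $A\in\C^{m\times n}$ are $\ba_1,\dots,\ba_m$, and $P_i=\ba_i^*\ba_i/\|\ba_i\|^2$. For a Hermitian matrix $S$, let $\Lambda_k(S)$ be the sum of its $k$ smallest eigenvalues. The product of the $k$ largest singular values of $B$ is $\|\wedge^kB\|$. For $Y\in\C^{n\times k}$ we put $\vol(Y)=\det(Y^*Y)^{1/2}$, and we call $Y$ an isometry if $Y^*Y=I$. The letter $C$ denotes an absolute constant, and $x_+=\max(x,0)$.

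With a step size $\eta$ we associate
\[
s=\frac{\eta}{2-\eta},\qquad
\theta(\eta)=\Re\eta-\frac{|\eta|^2}{2}=\frac{2\Re s}{|1+s|^2}.
\]
The map $\eta\mapsto s$ takes the disk $|1-\eta|<1$ onto the half-plane $\Re s>0$, and takes $(0,2)$ onto $(0,\infty)$. Sets of real step sizes are measured on the logarithmic scale
\[
d\mu=\frac{ds}{s}=\frac{2\,d\eta}{\eta(2-\eta)}.
\]
This measure dominates both $d\eta/\eta$ and $2\,d\eta$.

\section{Background}

\subsection{SGD for Least Squares}

Consider losses $f_t(\z)=\frac12\langle M_t(\z-\z_*),\z-\z_*\rangle$ with a common minimizer $\z_*$. The complex gradient $2\nabla_{\bar\z}f_t$ equals $M_t(\z-\z_*)$. The error $\e^{(t)}=\z^{(t)}-\z_*$ of SGD with step size $\eta$ is therefore
\begin{equation}\label{eq:B}
\e^{(T)}=B_T(\eta)\e^{(0)},\qquad B_T(\eta)=(I-\eta M_T)\cdots(I-\eta M_1).
\end{equation}
For a consistent system $A\z=\bm b$, RK with relaxation parameter $\eta$ takes $M_t=P_i$ with probability $\|\ba_i\|^2/\|A\|_F^2$. Plain SGD takes $M_t=\ba_i^*\ba_i/\max_j\|\ba_j\|^2$ with $i$ uniform. In both cases $\E M_t$ is a multiple of $A^*A$, so its eigenvectors are the right singular vectors of $A$. For an inconsistent system, \eqref{eq:B} describes the difference of two runs that use the same samples.

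\subsection{Directional Bias in Expectation}

Suppose the $M_t$ are independent with mean $H$, and $H\bv=\lambda\bv$. The identity of \cite{St,AB} is
\begin{equation}\label{eq:mean}
\E\langle\e^{(t)},\bv\rangle=(1-\eta\lambda)^t\langle\e^{(0)},\bv\rangle.
\end{equation}
It has been extended to other step size rules and to noisy systems \cite{CN,BBDLM}. Wu, Zou, Braverman and Gu \cite{WZBG} measure the bias by the Rayleigh quotient of the error, and determine it for nearly orthogonal random data. Luo, Huo and Mei \cite{LHM} treat kernel regression with a diagonally dominant Gram matrix, using a ratio of expectations.

Less is known about individual runs. Chen and Powell \cite{CP} proved almost sure upper bounds on the error of RK. Agaskar, Wang and Lu \cite{AWL} pointed out that the typical rate differs from the mean-square rate, and approximated it by the replica method. We know of no earlier bound that ties the typical rate to the smallest singular value, from both sides, for a general matrix and a step size of order one.

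\subsection{Products of Random Matrices}

We use two classical results. In both, $X_1,X_2,\dots$ are independent and identically distributed square matrices.

\begin{theorem}[Existence of the Exponent \cite{FK}]\label{thm:FK}
If $\|X_1\|$ is bounded, then $T^{-1}\log\|X_T\cdots X_1\|$ converges almost surely to the constant $\gamma=\lim_TT^{-1}\E\log\|X_T\cdots X_1\|\in[-\infty,\infty)$.
\end{theorem}

\begin{theorem}[{Limiting Direction \cite{GR}; see \cite[Ch.~III]{BL} and, over $\C$, \cite[Ch.~4]{BQ}}]\label{thm:GR}
Let $X_1$ take finitely many values, all in $GL_n(\C)$. Suppose that the semigroup they generate preserves no finite union of proper nonzero subspaces, and contains a matrix with a simple eigenvalue larger in modulus than all its other eigenvalues. Then for every $\bm x\ne0$, the line through $X_T\cdots X_1\bm x$ converges in distribution to a law that does not depend on $\bm x$. Moreover, $T^{-1}\log\|X_T\cdots X_1\bm x\|\to\gamma$ almost surely and in $L^1$.
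\end{theorem}

The idea of bounding a Lyapunov exponent from below by making a parameter complex goes back to Herman \cite{He}. The closest result to ours is the multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel \cite{SBT}. It compares a sum of Hermitian matrices with an average, over \emph{complex} parameters, of products of their exponentials. Lemm and Sutter \cite{LS} used it to bound Lyapunov exponents under the additional hypotheses of the avalanche principle. Our bounds concern real step sizes and need no such hypotheses. We also note that a Kaczmarz step $(I-P_i)+(1-\eta)P_i$ is a Blaschke--Potapov factor \cite{Po} in the variable $1-\eta$.

\section{Contributions}

Section~\ref{sec:rates} contains the rate bounds. Theorem~\ref{thm:compare} is a sharp inequality that holds for every sequence of samples and every number of steps. Theorem~\ref{thm:rate} determines the almost sure rate under independent sampling. Both cover the whole Lyapunov spectrum.

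Section~\ref{sec:bias} deduces the directional bias of the error itself, first in the limit and from every starting point (Theorem~\ref{thm:bias}), and then after finitely many steps (Theorem~\ref{thm:finite}). Theorem~\ref{thm:res} shows that exceptional step sizes exist.

Section~\ref{sec:app} applies these results to kernel regression and to SOR. The proofs of the theorems are in Appendices~\ref{app:hardy}--\ref{app:res}.

\section{The Rate of SGD}\label{sec:rates}

\subsection{Problem Setup}

\begin{assum}[Normalization]\label{as:norm}
The matrices $M_t$ are Hermitian, satisfy $0\preceq M_t\preceq I$, and do not depend on $\eta$.
\end{assum}

\begin{assum}[Independent Sampling]\label{as:iid}
The $M_t$ are independent and identically distributed, and $H=\E M_1$ is positive definite.
\end{assum}

Assumption~\ref{as:norm} is in force throughout. It allows mini-batches, block projections, any order fixed in advance, and any step size schedule $\eta c_t$ with $0\le c_t\le1$, since $c_t$ can be absorbed into $M_t$. It excludes greedy rules, which look at the current iterate. We write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $H$, and $\bv_1,\dots,\bv_n$ for corresponding orthonormal eigenvectors.

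Define
\[
h_k(\eta)=\liminf_{T\to\infty}\frac1T\log\frac1{\|\wedge^kB_T(\eta)\|}.
\]
Thus $h_1$ is the rate of convergence per step, and $h_k$ is the rate at which $k$-dimensional volumes contract. Under Assumption~\ref{as:iid}, Theorem~\ref{thm:FK} shows that for each $\eta$ this is almost surely a limit and equal to a constant. In that case $h_k(\eta)$ denotes the constant.

\subsection{Rate Results}

If the $M_t$ are projections onto orthogonal rows, then $\|B_T\|=|1-\eta|^{\Lambda}$, where $\Lambda$ is the smallest eigenvalue of $\sum_tM_t$. The first theorem says that no system is faster than this one, in the sense of convex averages over the step size.

\begin{theorem}[Comparison with Orthogonal Rows]\label{thm:compare}
Let $T\ge1$ and $1\le k\le n$, and suppose that $\Lambda=\Lambda_k(M_1+\dots+M_T)$ is positive. For $0<\eta<2$ put
\[
R(\eta)=\frac{2-\eta}{2\eta\Lambda}\log\frac1{\|\wedge^kB_T(\eta)\|},
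\qquad
R_0(\eta)=\frac{2-\eta}{2\eta}\log\frac1{|1-\eta|}.
\]
Then for every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:compare}
\int_0^2\Phi(R)\,d\mu\le\int_0^2\Phi(R_0)\,d\mu,
\end{equation}
with equality when the $M_t$ are commuting projections. In particular,
\begin{equation}\label{eq:tails}
\int_0^2(R-1)_+\,d\mu\le1,
\qquad
\mu\{R\ge L\}\le Ce^{-2L}\quad(L\ge2).
\end{equation}
If $T^{-1}\sum_{t\le T}M_t$ converges to a positive definite matrix $H$, then \eqref{eq:compare} and \eqref{eq:tails} also hold for
\[
R(\eta)=\frac{2-\eta}{2\eta}\,\frac{h_k(\eta)}{\Lambda_k(H)}.
\]
\end{theorem}

Here $\Phi(\infty)$ is defined as a limit. The theorem is deterministic. Under independent sampling there is a matching bound in the other direction, and it makes resonances rarer still at small step sizes.

\begin{theorem}[Almost Sure Rate]\label{thm:rate}
Under Assumption~\ref{as:iid}, define $Q_k$ by
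\[
h_k(\eta)=Q_k(\eta)\,\eta\Big(1-\frac\eta2\Big)(\lambda_1+\dots+\lambda_k).
\]
Then $Q_k(\eta)\ge1$ for every $\eta\in(0,2)$, and
\begin{align}
\int_0^r(Q_k-1)\,d\mu&\le Cr &&(0<r\le3/2),\label{eq:Qmean}\\
\mu\Big\{\eta:Q_k(\eta)\ge\frac{4L}{(2-\eta)^2}\Big\}&\le Ce^{-2L}&&(L\ge2).\label{eq:Qtail}
\end{align}
\end{theorem}

The inequality $Q_1\ge1$ is the familiar convergence guarantee of the type proved in \cite{SV,CP}. The new content is \eqref{eq:Qmean} and \eqref{eq:Qtail}. They show that, for every matrix and most step sizes, this guarantee is the true speed of a typical run, up to a factor that tends to one with $\eta$.

\begin{rem}\label{rem:jitter}
If $\eta$ is drawn once, uniformly from $[r/2,r]$ with $r\le3/2$, then \eqref{eq:Qmean} gives $\E Q_k\le1+Cr$. If $\eta$ is uniform on $[1-\delta,1]$ with $\delta\le1/2$, then integrating \eqref{eq:Qtail} gives $\E Q_k\le2\log(1/\delta)+C$. Hence a very small random perturbation of the classical Kaczmarz step costs only a logarithm. For orthogonal rows $Q_k=\theta(\eta)^{-1}\log(1/|1-\eta|)$, so neither the order $r$ nor the term $2\log(1/\delta)$ can be improved.
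\end{rem}

\section{Directional Bias}\label{sec:bias}

Following \cite{WZBG}, we measure the direction of a nonzero vector by its Rayleigh quotient
\[
q(\e)=\frac{\langle H\e,\e\rangle}{\|\e\|^2}\ge\lambda_1.
\]
For RK and plain SGD, $q(\e)/\lambda_1=\|A\e\|^2/(\sigma_{\min}^2\|\e\|^2)$. Let $\Pi_\delta$ be the spectral projection of $H$ onto the eigenvalues that are at least $(1+\delta)\lambda_1$. Every unit vector $\bu$ satisfies
\begin{equation}\label{eq:proj}
\delta\,\|\Pi_\delta\bu\|^2\le q(\bu)/\lambda_1-1.
\end{equation}

\subsection{Main Directional Bias Result}

\begin{assum}[Connected Rows]\label{as:conn}
The matrix $A$ has full column rank $n\ge2$, and its rows cannot be split into two nonempty, mutually orthogonal groups. Independently at each step, $M_t=c_iP_i$ with probability $p_i>0$, where $0<c_i\le1$.
\end{assum}

This covers RK and plain SGD, for real or complex $A$. A system whose rows do split is a direct sum of connected systems, on which the iteration acts separately.

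\begin{theorem}[Directional Bias of the Error]\label{thm:bias}
Suppose that Assumption~\ref{as:conn} holds, and let $\eta\in(0,2)\setminus\{1/c_1,\dots,1/c_m\}$. There is a random unit vector $\bu_\eta$ such that, for every $\z^{(0)}\ne\z_*$, the line through $\e^{(t)}$ converges in distribution to the line through $\bu_\eta$. With $Q_1$ as in Theorem~\ref{thm:rate},
\[
\E q(\bu_\eta)\le Q_1(\eta)\lambda_1,
\qquad
\E\|\Pi_\delta\bu_\eta\|^2\le\frac{Q_1(\eta)-1}{\delta}\quad(\delta>0).
\]
Moreover, almost surely,
\[
\lim_{T\to\infty}\frac1T\log\frac1{\|\e^{(T)}\|}=h_1(\eta),
\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}q(\e^{(t)})\le Q_1(\eta)\lambda_1.
\]
\end{theorem}

For example, if $\lambda_1<\lambda_2$ and $\eta$ is uniform on $[r/2,r]$ with $r\le3/2$, then
\[
\E\sin^2\angle(\bu_\eta,\bv_1)\le Cr\,\frac{\lambda_1}{\lambda_2-\lambda_1}.
\]
Two features of this result cannot be seen from \eqref{eq:mean}. The bias towards $\bv_1$ appears even when $\e^{(0)}$ is orthogonal to $\bv_1$. Also, the direction keeps fluctuating, because no line is invariant under all the steps.

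From a random start, the bias appears within a time that depends on the dimension only through a logarithm.

\begin{theorem}[Directional Bias in Finite Time]\label{thm:finite}
Suppose that Assumption~\ref{as:iid} holds. Let $\eta$ be uniform on $[r/2,r]$, where $0<r\le3/2$, and let $\e^{(0)}$ be a nonzero random vector. Assume that $\eta$, $\e^{(0)}$ and the samples are independent, and put
\[
D=\sup_{\|\by\|=1}\E\log\frac{\|\e^{(0)}\|}{|\langle\e^{(0)},\by\rangle|}.
\]
Then for every $T\ge1$,
\[
\frac1T\sum_{t<T}\E q(\e^{(t)})\le(1+Cr)\lambda_1+\frac{8D}{rT}.
\]
If $\z^{(0)}$ is a standard complex Gaussian vector, then $2D\le1+\log(n+\|\z_*\|^2)$.
\end{theorem}

\subsection{Resonant Step Sizes}

The averaging over $\eta$ cannot be dropped. At $\eta=1$, RK terminates almost surely on any system in two unknowns that has two orthogonal rows. The next theorem shows that resonance also occurs when every step is invertible.

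\begin{theorem}[Resonance]\label{thm:res}
Let $\eta\in(0,2)\setminus\{1\}$ and $\varepsilon>0$, and put $\ell=\log(1/|1-\eta|)$.
\begin{enumerate}
\item If $\eta>1$, there is a real $2\times2$ matrix with connected rows for which RK satisfies
\[
\lambda_1\le\varepsilon,\qquad h_1(\eta)\ge\ell/5,\qquad
\E|\langle\bu_\eta,\bv_2\rangle|^2\ge1/6.
\]
\item For every such $\eta$, there is a real system in two unknowns for which the cyclic Kaczmarz method satisfies $\lambda_1\le\varepsilon$ and $h_1(\eta)\ge\ell/5$.
\end{enumerate}
\end{theorem}

In the first example, the mean error has a component that decays no faster than $(1-\eta\varepsilon)^t$, while almost every run converges at a rate bounded below independently of $\varepsilon$. One case remains open. We do not know whether, under independent sampling and for a fixed $\eta<1$, the ratio $Q_1(\eta)$ is bounded over all systems.

\section{Applications}\label{sec:app}

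\subsection{Kernel Regression in the Fock and Hardy Spaces}

Let $\mathcal H$ be a reproducing kernel Hilbert space with kernel $K$. Take points $z_1,\dots,z_m$, with $m\ge2$, whose Gram matrix is positive definite and has no zero entry. Any distinct points will do for the Fock kernel $e^{z\bar w}$ or the Hardy kernel $(1-z\bar w)^{-1}$. Given values $y_i$, not all zero, let $f_*$ be the interpolant of least norm. Start from $f^{(0)}=0$ and iterate
\[
f^{(t+1)}=f^{(t)}-\eta\,\frac{f^{(t)}(z_i)-y_i}{K(z_i,z_i)}K(\cdot,z_i),
\qquad i\text{ uniform}.
\]
Let $\lambda$ be the smallest eigenvalue of the Gram matrix of the normalized kernel functions.

\begin{cor}[Directional Bias in Kernel Regression]
For $\eta\in(0,2)\setminus\{1\}$,
\[
\lambda\le\lim_{t\to\infty}\E\left[\frac{\sum_i|f^{(t)}(z_i)-y_i|^2/K(z_i,z_i)}{\|f^{(t)}-f_*\|_{\mathcal H}^2}\right]\le Q_1(\eta)\lambda,
\]
where $Q_1$ satisfies \eqref{eq:Qmean} and \eqref{eq:Qtail}.
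\end{cor}

\begin{proof}
The error lies in the span of the functions $K(\cdot,z_i)$. On this span Assumption~\ref{as:conn} holds with $c_i=1$ and $\lambda_1=\lambda/m$, and the quotient in the statement is $m\,q(f^{(t)}-f_*)$. Apply Theorem~\ref{thm:bias}.
\end{proof}

Thus the error in $\mathcal H$ is typically of the largest order that the training loss permits. Unlike \cite{LHM}, this requires no diagonal dominance, so the points may be arbitrarily close together.

\subsection{Row Orders and Successive Over-Relaxation}

Cyclic orders can be faster than independent sampling \cite{GOPV}. Theorems~\ref{thm:compare} and~\ref{thm:rate} limit the gain on every instance. Fix any order with the same limiting frequencies as the independent scheme. Outside a set of step sizes of $\mu$-measure $Ce^{-2L}$, its rate is at most $4L/(2-\eta)^2$ times the rate of independent sampling.

For SOR one can say more. Let $S$ be Hermitian positive definite with unit diagonal and smallest eigenvalue $\lambda$. Let $\varrho(\omega)$ be the spectral radius of one SOR sweep with parameter $\omega$.

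\begin{cor}[A Limit on the Speed of SOR]\label{cor:sor}
Let $2\le L\le1/\lambda$. For all $\omega\in(0,2)$ outside a set of $\mu$-measure $Ce^{-2L}$,
\[
\log\frac1{\varrho(\omega)}\le\min\Big\{L\,\frac{2\omega\lambda}{2-\omega},\ 4\sqrt{L\lambda}\Big\}.
\]
\end{cor}

\begin{proof}
After multiplying the error by $S^{1/2}$, the update of coordinate $i$ becomes $I-\omega P_i$, where $P_i$ projects onto the $i$-th column of $S^{1/2}$. Since $\sum_iP_i=S$, Theorem~\ref{thm:compare} gives the first bound, which equals $2L\lambda s$ with $s=\omega/(2-\omega)$. For $s\le2$ it implies the second. For $s>2$ we use Kahan's observation \cite{Ka} that the sweep has determinant $(1-\omega)^n$, so that
\[
\log\frac1{\varrho}\le\log\frac{s+1}{s-1}\le\frac4s.
\]
The geometric mean of the two bounds is $\sqrt{8L\lambda}$.
\end{proof}

For consistently ordered matrices and $\lambda\to0$, Young's theory \cite{Yo} gives the rate $2\omega\lambda/(2-\omega)$ at fixed $\omega$, and a rate of order $\sqrt\lambda$ at the best $\omega$. Comparisons with other orderings are classical when the Jacobi matrix is nonnegative \cite{Ka,Va}. Corollary~\ref{cor:sor} shows that, apart from resonances, no positive definite matrix and no ordering improves on either of Young's rates by more than a constant factor.

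\appendix

\section{Bounded Polynomials of the Step Size}\label{app:hardy}

For $\Re s>0$ and $\xi\ne0$ with $\Re\xi\ge0$, define
\[
G(s,\xi)=\frac1{2\Re\xi}\log\left|\frac{1+s\bar\xi}{1-s\xi}\right|\quad(\Re\xi>0),
\qquad
G(s,\xi)=\frac{\Re s}{|1-s\xi|^2}\quad(\Re\xi=0).
\]
The identity $|1+s\bar\xi|^2-|1-s\xi|^2=4\Re s\Re\xi$ shows that $G>0$, that the second formula is the limit of the first, and that $G(s,\xi)/s\to1$ as $s\downarrow0$. We also put
\[
\kappa(t)=\frac1{2t}\log\left|\frac{1+t}{1-t}\right|\qquad(t>0),
\]
so that $R_0(\eta)=\kappa(s)$.

The first lemma is a form of the classical relation between the zeros of a bounded analytic function and its angular derivative \cite{AC}.

\begin{lemma}\label{lem:rep}
Let $p$ be a polynomial with $|p(\eta)|\le1$ for $|1-\eta|\le1$. Suppose that $p(0)=1$ and $p'(0)=-\Lambda$, where $\Lambda\ge0$. Then there is a positive measure $\nu$ on $\{\xi\ne0:\Re\xi\ge0\}$, of total mass at most $\Lambda$, such that
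\[
\log\frac1{|p(\eta)|}=2\int G(s,\xi)\,d\nu(\xi)\qquad(\Re s>0).
\]
\end{lemma}

\begin{proof}
Let $g(s)=p(2s/(1+s))$, and let $\zeta_j$ be its zeros in $\Re s>0$, with multiplicity. On a disk, a nonzero polynomial is a finite Blaschke product times an outer function \cite[Ch.~2]{Du}. Transferred to the half-plane, this says that
\[
\log\frac1{|g(s)|}=\sum_j\log\left|\frac{s+\bar\zeta_j}{s-\zeta_j}\right|
+\frac1\pi\int_\R\frac{\Re s}{|s-iy|^2}\log\frac1{|g(iy)|}\,dy.
\]
Give $\nu$ an atom of mass $\Re(1/\zeta_j)$ at each point $1/\zeta_j$. Add the image, under $y\mapsto1/(iy)$, of the positive measure $(2\pi y^2)^{-1}\log(1/|g(iy)|)\,dy$. This yields the representation. As $s\downarrow0$ we have $\log(1/|g(s)|)=2\Lambda s+O(s^2)$ and $G(s,\xi)/s\to1$. Fatou's lemma therefore bounds the mass of $\nu$ by $\Lambda$.
\end{proof}

The construction shows that $\nu$ depends measurably on the coefficients of $p$.

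\begin{lemma}\label{lem:G}
For real $s>0$ and $\rho>0$,
\begin{align}
G(s,\xi)&\le s\,\kappa(s|\xi|),\label{eq:Greal}\\
\frac2\pi\int_{-\pi/2}^{\pi/2}G(\rho e^{i\varphi},\xi)\cos\varphi\,d\varphi
&\le\rho\min\{1,(\rho|\xi|)^{-2}\}.\label{eq:Gcirc}
\end{align}
\end{lemma}

\begin{proof}
Put $x=\Re\xi$ and $b=2s/(1+s^2|\xi|^2)$. Then $G(s,\xi)=\artanh(bx)/(2x)$, with the value $b/2$ at $x=0$. At fixed $|\xi|$ this increases with $x\in[0,|\xi|]$, and at $x=|\xi|$ it equals $s\kappa(s|\xi|)$. This proves \eqref{eq:Greal}.

For \eqref{eq:Gcirc}, first let $\Re\xi>0$ and $\rho|\xi|\ne1$. The function $u(s)=\log|1+s\bar\xi|-\log|1-s\xi|$ satisfies $u(-\bar s)=-u(s)$. Hence the left side of \eqref{eq:Gcirc} is the coefficient of $\cos\varphi$ in the Fourier series of $u(\rho e^{i\varphi})/(2\Re\xi)$. If $\rho|\xi|<1$, expanding the logarithms in powers of $s$ shows that the first harmonic of $u$ is $2\rho\Re\xi\cos\varphi$. If $\rho|\xi|>1$, expanding in powers of $1/s$ shows that it is $2\Re\xi\cos\varphi/(\rho|\xi|^2)$. In both cases \eqref{eq:Gcirc} holds with equality. The remaining values of $\xi$ are limits of these, and Fatou's lemma applies.
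\end{proof}

\begin{lemma}\label{lem:kappa}
For $x>0$ and $y\ge3/2$,
\[
\int_0^x(\kappa(t)-1)_+\frac{dt}t\le\min\{1,x^2\},
\qquad
\int_0^\infty(\kappa(t)-y)_+\frac{dt}t\le Ce^{-2y}.
\]
\end{lemma}

\begin{proof}
For $t<1$ we have $\kappa(t)=\sum_{j\ge0}t^{2j}/(2j+1)$. So for $x\le1$ the first integral equals
\[
\sum_{j\ge1}\frac{x^{2j}}{2j(2j+1)}\le(1-\log2)\,x^2.
\]
Also $\int_1^\infty\kappa(t)\,dt/t=\int_0^1\artanh u\,du=\log2$. These two facts give the first bound.

Next, $\kappa(t)\le1+\artanh t$ for $t<1$, and $\kappa(t)\le\artanh(1/t)$ for $t>1$. For $v\ge3/2$, the set $\{\kappa>v\}$ therefore lies between $\tanh(v-1)$ and $\coth(v-1)$. Its measure with respect to $dt/t$ is at most $2\log\coth(v-1)\le Ce^{-2v}$. Integrating over $v\ge y$ gives the second bound.
\end{proof}

\section{Rate Proofs}

\subsection{Contraction at Complex Step Sizes}

\begin{lemma}\label{lem:step}
Let $|1-\eta|\le1$ and $0\preceq M\preceq I$. Then $\|I-\eta M\|\le1$. If $Y,U\in\C^{n\times k}$, and $U$ is an isometry whose range contains that of $Y$, then
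\[
\vol((I-\eta M)Y)\le\exp\big(-\theta(\eta)\tr(U^*MU)\big)\vol(Y).
\]
\end{lemma}

\begin{proof}
Let $X=I-\eta M$. Since $M^2\preceq M$,
\[
X^*X=I-2(\Re\eta)M+|\eta|^2M^2\preceq I-2\theta(\eta)M\preceq I.
\]
Write $Y=UN$ with $N$ square. Then $\vol(Y)=|\det N|$ and $\vol(XY)=\vol(XU)|\det N|$. Finally,
\[
\vol(XU)^2\le\det(I-2\theta U^*MU)\le\exp(-2\theta\tr U^*MU).\qedhere
\]
\end{proof}

For an isometry $V\in\C^{n\times k}$, consider the polynomial
\[
p_V(\eta)=\det(V^*B_T(\eta)V).
\]
On the disk $|1-\eta|\le1$ it satisfies
\begin{equation}\label{eq:p}
|p_V(\eta)|\le\vol(B_T(\eta)V)\le\|\wedge^kB_T(\eta)\|\le1.
\end{equation}
Moreover, $p_V(0)=1$ and $p_V'(0)=-\sum_{t\le T}\tr(V^*M_tV)$. So Lemma~\ref{lem:rep} applies to $p_V$.

\subsection{Arbitrary Orders}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let the columns of $V$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $\sum_{t\le T}M_t$. Then $p_V'(0)=-\Lambda$. Let $\nu$ be the measure from Lemma~\ref{lem:rep}. Its mass $a$ is at most $\Lambda$, and it is positive because $p_V$ is not constant. By \eqref{eq:p} and \eqref{eq:Greal},
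\[
R(\eta)\le\frac1{2s\Lambda}\log\frac1{|p_V(\eta)|}\le\frac1a\int\kappa(s|\xi|)\,d\nu(\xi).
\]
Jensen's inequality, Tonelli's theorem and the scale invariance of $ds/s$ now give
\[
\int\Phi(R)\,d\mu
\le\frac1a\int\!\!\int_0^\infty\Phi(\kappa(s|\xi|))\frac{ds}s\,d\nu(\xi)
=\int_0^\infty\Phi(\kappa(s))\frac{ds}s.
\]
This is \eqref{eq:compare}. For commuting projections, simultaneous diagonalization gives $\|\wedge^kB_T\|=|1-\eta|^\Lambda$, and hence $R=R_0$.

The bounds \eqref{eq:tails} follow from Lemma~\ref{lem:kappa} on taking $\Phi(x)=(x-1)_+$ and $\Phi(x)=2(x-L+\frac12)_+$. For the last assertion, note that $T^{-1}\Lambda_k(\sum_{t\le T}M_t)\to\Lambda_k(H)>0$. The limiting ratio is thus the lower limit of the finite ratios. Since $\Phi$ is continuous and nondecreasing, Fatou's lemma completes the proof.
\end{proof}

\subsection{Independent Sampling}

Assume now that Assumption~\ref{as:iid} holds, and write $\Lambda=\Lambda_k(H)$. Fix an isometry $V\in\C^{n\times k}$ and a step size with $|1-\eta|<1$. For each $t$, choose an isometry $U_t\in\C^{n\times k}$, as a measurable function of $M_1,\dots,M_t$, whose range contains that of $B_tV$. By Lemma~\ref{lem:step},
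\begin{equation}\label{eq:path}
\log\frac1{\vol(B_TV)}\ge\theta(\eta)\sum_{t=1}^T\tr(U_{t-1}^*M_tU_{t-1}).
\end{equation}
Each term of the sum lies in $[0,k]$. Its conditional mean given the past is $\tr(U_{t-1}^*HU_{t-1})$, which is at least $\Lambda$ by Ky Fan's principle.

The next lemma uses \eqref{eq:path} at complex step sizes to keep the zeros of $p_V$ away from $\eta=0$.

\begin{lemma}\label{lem:iid}
Let $V=(\bv_1,\dots,\bv_k)$, and for $0<\eta<2$ put
\[
Q^{(T)}(\eta)=\frac1{\theta(\eta)\Lambda T}\,\E\log\frac1{|p_V(\eta)|}.
\]
Then $Q^{(T)}\ge1$, and $\int_0^r(Q^{(T)}-1)\,d\mu\le Cr$ for $0<r\le3/2$.
\end{lemma}

\begin{proof}
Let $\nu$ be the random measure that Lemma~\ref{lem:rep} assigns to $p_V$, and let $\bar\nu=\E\nu/(\Lambda T)$. Since $\E p_V'(0)=-\Lambda T$, the mass of $\bar\nu$ is at most one. For $\Re s>0$ set
\[
F(s)=\frac1{2\Lambda T}\,\E\log\frac1{|p_V(\eta)|}=\int G(s,\xi)\,d\bar\nu(\xi).
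\]
Taking expectations in \eqref{eq:path} and using \eqref{eq:p}, we obtain
\[
F(s)\ge\frac{\theta(\eta)}2=\frac{\Re s}{|1+s|^2}\ge(1-2|s|)\Re s.
\]
In particular $Q^{(T)}\ge1$. Integrate this inequality against $\frac2\pi\cos\varphi$ on the semicircle $s=\rho e^{i\varphi}$. By \eqref{eq:Gcirc},
\[
1-2\rho\le\int\min\{1,(\rho|\xi|)^{-2}\}\,d\bar\nu(\xi)\le1-\tfrac34\,\bar\nu\{|\xi|\ge2/\rho\}.
\]
Hence $\bar\nu\{|\xi|\ge x\}\le6/x$ for all $x>0$.

For real $s$, \eqref{eq:Greal} and the bound on the mass give $F(s)/s-1\le\int(\kappa(s|\xi|)-1)_+\,d\bar\nu$. By Lemma~\ref{lem:kappa}, for every $\rho>0$,
\[
\int_0^\rho\Big(\frac{F(s)}s-1\Big)_+\frac{ds}s
\le\int\min\{1,\rho^2|\xi|^2\}\,d\bar\nu
=\int_0^1\bar\nu\{|\xi|>\sqrt u/\rho\}\,du
\le12\rho.
\]
Finally, $Q^{(T)}=(1+s)^2F(s)/s$. For $\eta\le3/2$ we have $s\le3$, so
\[
Q^{(T)}-1\le16\,(F(s)/s-1)_++5s.
\]
Integrate with respect to $ds/s$ up to $\rho=r/(2-r)\le2r$.
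\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix $\eta\in(0,2)$. By \eqref{eq:path} and the strong law for bounded martingale differences, each fixed isometry $V$ satisfies
\[
\liminf_TT^{-1}\log(1/\vol(B_TV))\ge\theta(\eta)\Lambda\quad\text{almost surely}.
\]
Also $\|\wedge^kB_T\|^2\le\sum_V\vol(B_TV)^2$, where the sum runs over the $\binom nk$ isometries made of coordinate vectors. Therefore $Q_k\ge1$.

Theorem~\ref{thm:FK} and \eqref{eq:p} give $Q_k\le\liminf_TQ^{(T)}$. So \eqref{eq:Qmean} follows from Lemma~\ref{lem:iid} and Fatou's lemma.

By the law of large numbers and Fubini's theorem, there is a sample sequence whose averages converge to $H$ and whose rate equals $h_k(\eta)$ for almost every $\eta$. Apply the last part of Theorem~\ref{thm:compare} to this sequence. Since $Q_k=4R/(2-\eta)^2$ almost everywhere, \eqref{eq:Qtail} follows.
\end{proof}

\section{Directional Bias Proofs}

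Let $\bu^{(t)}=\e^{(t)}/\|\e^{(t)}\|$. Lemma~\ref{lem:step} with $k=1$ gives
\begin{equation}\label{eq:ray}
\theta(\eta)\sum_{t<T}\langle M_{t+1}\bu^{(t)},\bu^{(t)}\rangle\le\log\frac{\|\e^{(0)}\|}{\|\e^{(T)}\|}.
\end{equation}
The term with index $t$ lies in $[0,1]$, and its conditional mean given the past is $q(\e^{(t)})$.

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
The matrices $X_i=I-\eta c_iP_i$ are invertible. We check the two hypotheses of Theorem~\ref{thm:GR}.

Suppose that all the $X_i$ preserve a finite union of proper nonzero subspaces. Each $X_i$ permutes the maximal subspaces in this union, so some power
\[
X_i^N=I-\big(1-(1-\eta c_i)^N\big)P_i
\]
preserves each of them. Let $W$ be one of these subspaces. Since $|1-\eta c_i|<1$, every $P_i$ preserves $W$. Thus each $\ba_i^*$ lies in $W$ or in $W^\perp$. By connectedness they all lie in the same one, which contradicts full column rank.

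Next, choose $n-1$ linearly independent rows and multiply the corresponding $X_i$. The product is the identity on the line that these rows annihilate, and it preserves the orthogonal complement of that line. On the complement it is a strict contraction, because $\|X_i\bm x\|=\|\bm x\|$ forces $P_i\bm x=0$. Hence $1$ is a simple dominant eigenvalue of the product.

Theorem~\ref{thm:GR} now provides $\bu_\eta$. It also shows that the right side of \eqref{eq:ray}, divided by $T$, tends to $h_1(\eta)=\theta(\eta)Q_1(\eta)\lambda_1$ almost surely and in $L^1$. Since $q$ is continuous on projective space, $\E q(\e^{(t)})\to\E q(\bu_\eta)$. Taking expectations in \eqref{eq:ray} therefore gives $\E q(\bu_\eta)\le Q_1\lambda_1$, and \eqref{eq:proj} gives the bound on $\Pi_\delta$. The almost sure bound on the time average follows from \eqref{eq:ray} and the strong law for bounded martingale differences.
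\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For each sample sequence, $B_T(\eta)$ is singular for only finitely many $\eta$. So the errors are almost surely nonzero. Take $V=\bv_1$ and $\by=B_T^*\bv_1/\|B_T^*\bv_1\|$. Then
\[
\|\e^{(T)}\|\ge|\langle\e^{(T)},\bv_1\rangle|
=\|B_T^*\bv_1\|\,|\langle\e^{(0)},\by\rangle|
\ge|p_V(\eta)|\,|\langle\e^{(0)},\by\rangle|.
\]
The vector $\by$ is independent of $\e^{(0)}$. Taking expectations in \eqref{eq:ray}, conditionally on $\eta$, gives
\[
\frac1T\sum_{t<T}\E[q(\e^{(t)})\mid\eta]\le Q^{(T)}(\eta)\lambda_1+\frac D{\theta(\eta)T}.
\]
On $[r/2,r]$ we have $\theta(\eta)\ge r/8$, and the law of $\eta$ is dominated by $2\mu$. Lemma~\ref{lem:iid} now gives the stated bound.

For a Gaussian start, Jensen's inequality gives $2\E\log\|\e^{(0)}\|\le\log(n+\|\z_*\|^2)$. For a fixed unit vector $\by$ we have $\langle\e^{(0)},\by\rangle=g+c$, where $g$ is a standard complex Gaussian and $c$ is a constant. Averaging over the phase of $g$ gives
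\[
2\E\log|g+c|=2\E\log\max\{|g|,|c|\}\ge\E\log|g|^2>-1.\qedhere
\]
\end{proof}

\section{Construction of Resonant Systems}\label{app:res}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Let $w=1-\eta$, and let $Z=\operatorname{diag}(1,w)$ be the step for the row $(0,1)$. Suppose that $Y$ is a $2\times2$ contraction with $Y_{11}=0$. For integers $j,j'\ge0$, the second row of $Z^{j'}YZ^jY$ has norm at most $|w|^{j'}$. Its first row is $Y_{12}w^j$ times the second row of $Y$. Consequently,
\begin{equation}\label{eq:double}
\|Z^{j'}YZ^jY\|\le2e^{-\ell\min\{j,j'\}}.
\end{equation}

(1) For small $p>0$, take the rows
\[
\ba_1=\sqrt p\,\big(\eta^{-1/2},\,(1-\eta^{-1})^{1/2}\big),
\qquad
\ba_2=\sqrt{1-p}\,(0,1).
\]
They are linearly independent and not orthogonal. RK selects the first with probability $p$, and $\lambda_1\le H_{11}\le p$. The matrix $Y=I-\eta P_1$ has $Y_{11}=0$.

After an initial run of $Z$'s, the product $B_T$ splits into independent blocks of the form in \eqref{eq:double}. In each block $j$ and $j'$ are independent, and each is at least $i$ with probability $(1-p)^i$. A block has mean length $2/p$, and $\E\min\{j,j'\}=(1-p)^2/(p(2-p))$. The law of large numbers gives
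\[
h_1(\eta)\ge\frac{(1-p)^2}{2(2-p)}\,\ell-\frac p2\log2,
\]
which exceeds $\ell/5$ when $p$ is small.

If $P$ is an orthogonal projection, $\bu$ is a unit vector and $x=\|P\bu\|^2$, then convexity in $x$ gives
\[
\log\frac1{\|(I-\eta P)\bu\|}=-\tfrac12\log\big(1-(1-w^2)x\big)\le\ell x.
\]
Sum this inequality along a run, take expectations, and pass to the limit as in the proof of Theorem~\ref{thm:bias}. We obtain $\E q(\bu_\eta)\ge h_1/\ell\ge1/5$. Since $q(\bu)\le\lambda_1+|\langle\bu,\bv_2\rangle|^2$, the claim follows once $p$ is also at most $\min\{\varepsilon,1/30\}$.

(2) The step for the row $(\cos\varphi,\sin\varphi)$ sends $(1,0)^T$ to $(1-\eta\cos^2\varphi,\,-\eta\cos\varphi\sin\varphi)^T$. As $\varphi$ varies near $\pi/2$, the angle through which the vector turns takes every sufficiently small value. By rotation invariance, for large $N$ there are $N$ rows that turn $(1,0)^T$ successively by $\pi/(2N)$ each. The product $Y$ of their steps has $Y_{11}=0$.

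Append $j$ copies of the row $(0,1)$, and use the rows cyclically. Then $\lambda_1\le H_{11}\le N/(N+j)$, while \eqref{eq:double} gives
\[
h_1(\eta)\ge\frac{j\ell-\log2}{2(N+j)}.
\]
Both claims hold when $j$ is large.
\end{proof}

\end{document}
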